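# When Is One-Sided Receiver Side Information Useless?

Claude

*Autonomous unpublished manuscript*

## Single-Letter Tests for Classes of Strictly Positive Broadcast and Cognitive Radio Channels

***Abstract:*** **Suppose that receiver 1 of a Broadcast Channel (BC), or the cognitive receiver of a Cognitive Radio Channel (CRC), is told the other user's message. The resulting capacity region is known. We ask when it is no larger than the capacity region without side information. Assume finite alphabets and strictly positive transition probabilities to the informed receiver. For each weight $\lambda>1$, we prove that the side information leaves the maximum of $R_1+\lambda R_2$ unchanged if and only if single-letter rate splitting with binning attains the side-information value. The equivalence extends to the entire region if the channel is also a one-sided CRC, or a BC whose inputs have distinct output laws at the informed receiver. For a BC whose two transition matrices are strictly positive and have linearly independent rows, the same method shows that the UV-outer bound is the capacity region if and only if it equals Marton's inner bound. Positivity cannot be dropped from the first result: we give an explicit BC on which the side information is useless although Marton's region is smaller than the capacity region.**

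***Index Terms: Broadcast Channels; Cognitive Radio Channels; Receiver Side Information; UV-Outer Bound; Reverse Hypercontractivity.***

# I. INTRODUCTION

A standard way to bound the capacity of a network is to reveal an unwanted message to a receiver. Farsani [1, Sec. III.D] studied this One-Sided Receiver Side Information (OSRSI) for the basic two-receiver networks. He found the capacity region of the CRC whose cognitive receiver knows the primary message. He also observed that this knowledge is worthless on less-noisy channels but can help on more-capable ones.

This suggests a converse question. *If the side information is useless, what must the reason be?*

Two reasons are familiar. The receiver may be able to decode the unwanted signal, as on less-noisy channels. Or the transmitter may be able to pre-cancel it at no cost, as in dirty paper coding [2] or when that receiver's output is deterministic. Both are single-letter mechanisms. A long code might conceivably remove the interference in some other way. We show that it cannot for several classes of strictly positive channels, and that it can when the channel has zeros.

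## ➢ Previous Works

Kramer and Shamai [3] studied BCs with receiver side information. The capacity region with OSRSI [1, Prop. III.24, Th. III.9] is the Körner–Marton outer bound for the BC [4] and the outer bound of Wu, Vishwanath and Arapostathis for the CRC [5]. Our question therefore asks when these bounds are tight. For the BC, the same region arises from non-signaling assistance between the transmitter and receiver 1; see [6]. Liu, Marić, Goldsmith and Shamai [7] combined rate splitting with binning and solved the one-sided CRC with a noiseless primary link.

The UV-outer bound of Nair and El Gamal [8] combines the two OSRSI bounds. It has been shown to be loose on particular product channels [9], sum channels [10], and examples treated by auxiliary receivers [11]. Closest in spirit to our question, Nair, Kim and El Gamal [12] matched inner and outer bounds in slope at the corner points and characterized the optimality of superposition coding for skewed binary channels.

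Huang, Liu and Liu [13] recently proved, with computer assistance, that Marton's inner bound [4] can be suboptimal. Thus a gap between the classical bounds does not by itself show that the outer bound is loose. A characterization of BC capacity in a different form appears in [14] and is not used here.

## ➢ Our Contribution

All alphabets are finite.

- If the channel to receiver 1 is strictly positive, Theorem III.1 gives a necessary and sufficient single-letter test for each weight $\lambda>1$. Corollary III.1 gives a test for the entire region when the channel is also a one-sided CRC, or a BC with distinct rows to receiver 1.
- If both matrices of a BC are strictly positive with linearly independent rows, Theorem III.2 shows that the UV-outer bound is loose at every weight $\lambda\ne1$ at which it exceeds Marton's bound.
- Theorem III.3 gives a channel with zeros on which the test fails.

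The main tool, Lemma III.1, shows that under positive noise, symbolwise lists available to a receiver can be replaced by lists that are also determined by the unwanted message and independent randomness. Such lists can serve as a common message.

# II. PRELIMINARIES AND CHANNEL MODEL

## II.A) Preliminaries

***Notations:*** Logarithms are natural and $\|\cdot\|$ is the $\ell_1$ norm. We write $Y_B=(Y_i)_{i\in B}$, and $Y_{\setminus i}$ for all coordinates but the $i$th. A conditional law such as $P_{X|M}$ is regarded as a random distribution. Put

$$\mathrm{TC}(Y^n|M)=\sum_iH(Y_i|M)-H(Y^n|M).$$

We use the Csiszár–Körner identity in its telescoping form:

$$H(Y^n|M)-H(Z^n|M)=\sum_i\big[H(Y_i|M,Y^{i-1},Z_{i+1}^n)-H(Z_i|M,Y^{i-1},Z_{i+1}^n)\big].\tag{II-1}$$

The first lemma is the averaging step of the pinning method; see [15].

***Lemma II.1)*** *Let $0<\epsilon<1$ and $a(i,B)\ge0$ for $i\notin B\subset\{1,\dots,n\}$. Suppose that $\sum_ia(i,B_i)\le\epsilon n$ for every ordering of the indices, where $B_i$ is the set of indices following $i$. Then some $B$ satisfies $|B|\le\sqrt\epsilon\,n$ and $\sum_{i\notin B}a(i,B)\le\sqrt\epsilon\,n$.*

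*Proof of Lemma II.1)* Let $\bar a(t)$ be the mean of $a(i,B)$ over $|B|=t$ and $i\notin B$. Averaging over orderings gives $\sum_t\bar a(t)\le\epsilon n$. Hence $\bar a(t)\le\sqrt\epsilon$ for some $t\le\sqrt\epsilon\,n$. ■

***Lemma II.2)*** **[16]** *If $\mathrm{TC}(Y^n|M)=o(n)$, there is a sequence $\bar Y^n$, with coordinates independent given $M$, such that $P_{\bar Y_i|M}=P_{Y_i|M}$ and $H(Y^n|\bar Y^n)=o(n)$.*

*Proof of Lemma II.2)* Successively couple $P_{Y_i|M,Y^{i-1}}$ and $P_{Y_i|M}$ maximally. Pinsker's inequality gives $\sum_i\Pr(Y_i\ne\bar Y_i)=o(n)$. Now apply Fano's inequality. ■

The next lemma is a form of reverse hypercontractivity [17]. Its proof follows the information-theoretic approach of [18].

***Lemma II.3)*** *Let $(A_i,B_i)$, $i\le n$, be independent pairs, all of whose joint probabilities are at least $\rho>0$. With $\kappa=4/\rho$, all sets $E,F$ satisfy*

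$$\Pr(A^n\in E,\ B^n\in F)\ge\big[\Pr(A^n\in E)\Pr(B^n\in F)\big]^\kappa.$$

*Proof of Lemma II.3)* Refer to Appendix. ■

## II.B) Channel Model and Rate Regions

In the CRC, $X_1^n$ is a function of the independent uniform messages $(M_1,M_2)$, and $X_2^n$ is a function of $M_2$. Write $X=(X_1,X_2)$. Receiver 1 decodes $M_1$ from $Y^n$, and receiver 2 decodes $M_2$ from $Z^n$. We assume that every value of $Z$ can occur. The BC is the case of constant $X_2$. The CRC is *one-sided* if $\mathbb P(z|x)$ depends only on $x_2$.

For an input law $p$, let $\mathsf Y_p,\mathsf Z_p$ be the output laws and $I_Y(p),I_Z(p)$ the mutual informations. Let $\Delta$ be the set of input laws under which $X_2$ is constant.

Let $\mathcal C$ be the capacity region. A *code sequence* for $(R_1,R_2)\in\mathcal C$ has rates tending to this pair and vanishing error probability, so that

$$I(M_1;Y^n)=nR_1+o(n),\qquad I(M_2;Z^n)=nR_2+o(n).\tag{II-2}$$

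***Proposition II.1)*** **[1, Th. III.9]** *If receiver 1 knows $M_2$, the capacity region $\mathcal C^{SI}$ consists of the nonnegative pairs satisfying*

$$R_1\le I(X;Y|X_2),\quad R_2\le I(V;Z),\quad R_1+R_2\le I(X;Y|V)+I(V;Z)\tag{II-3}$$

*for some $P_{VX}$ in which $V$ determines $X_2$.*

The side information is *useless* if $\mathcal C=\mathcal C^{SI}$. Put $S_\lambda=\max_{\mathcal C^{SI}}(R_1+\lambda R_2)$.

***Definition II.1:*** *The region $\mathfrak R^*$ is the closure of the set of nonnegative pairs satisfying*

$$R_1\le I(U;Y|W)-I(U;V|W),\qquad R_2\le I(V;Z|W)+\min\{I(W;Y),I(W;Z)\}\tag{II-4}$$

*for some $P_{UVWX}$ in which $V$ determines $W$ and $X_2$.*

Here receiver 1 decodes a layer $W$ of the unwanted message, and $U$ is binned against the rest. This is the scheme of [7] with $V$ in place of $X_2$. It is achievable by [1, Prop. III.20], with $(U_1,V_2,W_2)=(U,V,W)$ and $V_1,W_1$ constant. Including a time-sharing variable in $W$ shows that $\mathfrak R^*$ is convex.

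For a BC, Marton's region $\mathfrak R^M$ consists of the nonnegative pairs for which some $P_{UVWX}$ gives $R_1\le I(W,U;Y)$, $R_2\le I(W,V;Z)$ and

$$R_1+R_2\le\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).\tag{II-5}$$

It is convex, and it is closed because bounded auxiliary alphabets suffice [19]. We have $\mathfrak R^*\subseteq\mathfrak R^M\subseteq\mathcal C$.

Still for a BC, let $\mathcal K_1(p)\subset\mathbb R^2$ be the set of pairs satisfying the last two inequalities of (II-3) for some $P_{VX}$ with $P_X=p$. Define $\mathcal K_2(p)$ by exchanging the users. Both sets are closed and convex. The UV-outer bound $\mathfrak R^{UV}$ is the nonnegative part of $\bigcup_p[\mathcal K_1(p)\cap\mathcal K_2(p)]$.

Passing to a subsequence, we may assume that the average input law $\frac1n\sum_iP_{X_i}$ of a code sequence converges to some $p$. The converse of [8] is evaluated at this average law, and bounded auxiliary alphabets suffice. Taking limits gives

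$$(R_1,R_2)\in\mathcal K_1(p)\cap\mathcal K_2(p).\tag{II-6}$$

***Lemma II.4)*** *In a BC, if the rows of $\mathbb P(y|x)$ are distinct and $R_1\ge I_Y(p)$, then $R_2=0$. The same holds with the users exchanged.*

*Proof of Lemma II.4)* We have $I(X^n;Y^n|M_1)=I(X^n;Y^n)-I(M_1;Y^n)=o(n)$. For fixed $m$, pass $X^n$ through the channel $m$ times independently. The outputs still carry $o(n)$ information about $X^n$ given $M_1$. They also identify each input symbol with an error probability that vanishes as $m\to\infty$. Hence $H(X^n|M_1)=o(n)$, and $R_2=0$. ■

Finally, we express the loss due to binning. For a law $Q_{UX}$, with $Y$ drawn from $X$, and a kernel $k(u|y)$, put

$$g(Q,k)=I(X;Y|U)+\mathbb E\,D\big(Q_{U|Y}\,\|\,k(\cdot|Y)\big)\ge0.$$

For a Markov chain $(U,V,W)\to X\to Y$, the chain rule gives

$$\begin{aligned}I(X;Y|V,W)-[I(U;Y|W)-I(U;V|W)]&=I(X;Y|U,V,W)+I(U;V|W,Y)\\&=\min_{(k_w)}\mathbb E\,g(P_{UX|V,W},k_W).\end{aligned}\tag{II-7}$$

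The minimum is attained at $k_w=P_{U|Y,W=w}$. We call this quantity the *binning loss*.

# III. USELESS SIDE INFORMATION

## III.A) From Private Lists to Common Lists

***Lemma III.1)*** *Fix a finite set $\mathcal N$, a nonempty family $\mathcal L$ of its subsets that is closed under taking subsets, and $\omega>0$. For each $n$, let $C^n\in\mathcal N^n$ be a function of $M$. Let $\bar Y_1,\dots,\bar Y_n$ be independent given $M$, with $\Pr(\bar Y_i=y|M)\ge\omega$ for all $y$. Suppose that random lists $L_i\in\mathcal L$ satisfy*

$$\sum_i\Pr(C_i\notin L_i)=o(n),\qquad H(L^n|\bar Y^n)=o(n).\tag{III-1}$$

*Then there are random lists $T_i\in\mathcal L$ that also satisfy (III-1), and for which $T^n\to M\to\bar Y^n$ is a Markov chain.*

*Proof of Lemma III.1)* Refer to Appendix. ■

The lists $L_i$ may depend on the receiver's noise. The lists $T_i$ do not, yet the receiver can still recover them from $o(n)$ extra information. This resembles Steinberg's common reconstruction requirement [20], which here comes at no cost.

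## III.B) Codes That Meet the Side-Information Bound

Throughout this subsection, either $\lambda>1$, or $\lambda>0$ and the channel is one-sided.

***Definition III.1:*** *A code sequence is $\lambda$-extremal if there are a number $s$ and a strictly positive law $r$ on $\mathcal Z$ such that*

$$\Gamma(p):=s-I_Y(p)-\lambda D(\mathsf Z_p\|r)\ge0\qquad\text{for all }p\in\Delta,$$

*and $\mathcal D(M_2)\le o(n)$, where*

$$\mathcal D(M):=ns-I(X^n;Y^n|M)-\lambda\,\mathbb E\,D(P_{Z^n|M}\|r^{\otimes n}).$$

Define the linear map

$$\phi(p)=\Big(\mathsf Y_p,\ \mathsf Z_p,\ \sum_xp(x)H(Y|X=x)\Big).$$

We first show that the outputs of an extremal code look memoryless once $M_2$ and a few output symbols are known. This is a conditional counterpart of a known property of good single-user codes [21].

***Lemma III.2)*** *For a $\lambda$-extremal code sequence there is a set $B$ of $o(n)$ coordinates with the following property. Put $M=(M_2,Z_B)$, delete the coordinates in $B$, and write $n$ again for the number remaining. Let $P_i=P_{X_i|M}$ and $P_i^+=P_{X_i|M,Y_{\setminus i}}$. Then (II-2) still holds, $I(M_1;M)=o(n)$, and*

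$$\mathrm{TC}(Y^n|M)+\mathrm{TC}(Z^n|M)=o(n),\tag{III-2}$$

$$\sum_i\mathbb E\|\phi(P_i^+)-\phi(P_i)\|=o(n),\tag{III-3}$$

$$\sum_iI(X_i;Y_i|M)=nR_1+o(n).\tag{III-4}$$

*Proof of Lemma III.2)* Consider any $M$ that determines $X_2^n$ and satisfies $M\to X^n\to(Y^n,Z^n)$. Expanding into entropies and applying (II-1) gives

$$\mathcal D(M)=\sum_i\Big[\mathbb E\,\Gamma\big(P_{X_i|M,Y^{i-1},Z_{i+1}^n}\big)+(\lambda-1)I(Z_i;Y^{i-1}|M,Z_{i+1}^n)\Big].\tag{III-5}$$

For a one-sided channel the mutual informations here vanish. In both cases, therefore, all terms are nonnegative and $\mathcal D(M)\ge0$.

The identity holds for every ordering of the coordinates. Apply it to $M_2$ and use Lemma II.1. This yields a set $B$ of size $o(n)$ for which, in the notation of the statement,

$$\sum_i\big[\mathbb E\,\Gamma(P_i^+)+I(Z_i;Y_{\setminus i}|M)\big]=o(n).$$

Since $|B|=o(n)$, (II-2) survives the deletion and $I(M_1;M)=o(n)$. By the definition of $\Gamma$,

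$$\mathbb E\,\Gamma(P_i)+I(Y_i;Y_{\setminus i}|M)=\mathbb E\,\Gamma(P_i^+)+\lambda I(Z_i;Y_{\setminus i}|M).$$

Both terms on the left are nonnegative, so each sums to $o(n)$. In particular, $\mathrm{TC}(Y^n|M)=o(n)$. On the remaining coordinates we also have

$$0\le\mathcal D(M)=\sum_i\mathbb E\,\Gamma(P_i)+\mathrm{TC}(Y^n|M)-\lambda\,\mathrm{TC}(Z^n|M).$$

This proves (III-2).

Pinsker's inequality gives (III-3) for the first two components of $\phi$. The third component equals $\Gamma(p)-s+H(\mathsf Y_p)+\lambda D(\mathsf Z_p\|r)$. Thus (III-3) holds for it too, by uniform continuity and the bounds on $\Gamma(P_i)$ and $\Gamma(P_i^+)$.

Finally, $I(X^n;Y^n|M)=I(M_1;Y^n|M)$ lies between $I(M_1;Y^n)-I(M_1;M)$ and $H(M_1)$. With (III-2), this gives (III-4). ■

***Proposition III.1)*** *If $\mathbb P(y|x)>0$ for all $x,y$, the rate pair of every $\lambda$-extremal code sequence lies in $\mathfrak R^*$.*

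*Proof of Proposition III.1)* Use the notation of Lemma III.2. By positivity, $I_Y$ is Lipschitz. Let $K\ge1$ be a Lipschitz constant for both $I_Y$ and $\phi$.

Fix $\eta\in(0,1)$ and partition $\Delta$ into finitely many cells of diameter at most $\eta$. Let $C_i$ be the cell containing $P_i$. Say that a kernel $k$ *serves* a cell $c$ if some $Q_{UX}$ satisfies

$$Q_X\in\Delta,\qquad g(Q,k)\le\eta,\qquad\|\phi(Q_X)-\phi(p)\|\le\eta\ \text{ for some }p\in c.\tag{III-6}$$

Let $\mathcal L$ consist of the sets of cells that are served by one common kernel. This family does not depend on $n$ and is closed under taking subsets.

*Step 1: Receiver 1 can list the cells.* Take a second partition of $\Delta$, with diameter at most $\eta'\ll\eta$ and $N'=O(\eta'^{-|\mathcal X|})$ cells. Let $F_i$ be its cell containing $P_i$. Note that $F_i$ determines $X_{2,i}$.

We follow the Gel'fand–Pinsker converse [22]. With $W_i=(Y^{i-1},F_{i+1}^n)$, identity (II-1) gives

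$$nR_1-o(n)\le I(M_1;Y^n)-I(M_1;F^n)=\sum_i\big[I(X_i;Y_i|F_i,W_i)-\ell_i\big],$$

where $\ell_i$ is the binning loss for $(U,V,W)=(M_1,F_i,W_i)$. Moreover,

$$I(X_i;Y_i|F_i,W_i)\le I(X_i;Y_i|F_i)\le I(X_i;Y_i|M)+K\eta'.$$

By (III-4), $\sum_i\ell_i\le2K\eta'n$ for large $n$, in every ordering. Put $\delta=\sqrt{2K\eta'}$. Lemma II.1 provides a set $B'$ with $|B'|\le\delta n$ and $\sum_{i\notin B'}\ell_i\le\delta n$. Here $W_i$ now consists of $F_{B'}$ and the $Y_j$ with $j\notin B'\cup\{i\}$.

For $i\notin B'$, let $L_i$ be the set of cells served by the kernel $k_i=P_{M_1|Y_i,W_i}$ at the observed value of $W_i$. For $i\in B'$, put $L_i=\emptyset$. Then $L_i\in\mathcal L$, and

$$H(L^n|Y^n)\le H(F_{B'})\le\delta n\log N'.$$

Let $Q_i=P_{M_1X_i|F_i,W_i}$. By (II-7), $\mathbb E\,g(Q_i,k_i)=\ell_i$. The input marginal of $Q_i$ lies in $\Delta$ and equals $\mathbb E[P_i^+|F_i,W_i]$. Also, $\mathbb E[P_i|F_i,W_i]$ is within $\eta'$ of $P_i$. Linearity of $\phi$ therefore gives

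$$\mathbb E\|\phi((Q_i)_X)-\phi(P_i)\|\le\mathbb E\|\phi(P_i^+)-\phi(P_i)\|+K\eta'.$$

Use $Q_i$ as the witness in (III-6). Markov's inequality and (III-3) yield

$$\frac1n\sum_i\Pr(C_i\notin L_i)\le\delta+\frac{\delta+K\eta'}{\eta}+o(1).$$

Let $\eta'\to0$ sufficiently slowly with $n$. Since $\delta\log N'\to0$, we obtain lists with $\sum_i\Pr(C_i\notin L_i)=o(n)$ and $H(L^n|Y^n)=o(n)$.

*Step 2: The lists become a common layer.* Apply Lemma II.2 to both outputs. Then $H(L^n|\bar Y^n)=o(n)$ and $I(M;\bar Z^n)\ge nR_2-o(n)$. Lemma III.1, with $\omega=\min\mathbb P(y|x)$, supplies lists $T^n$. From now on, take $T^n,\bar Y^n,\bar Z^n$ independent given $M$.

Let $J$ be an independent uniform time index, and put

$$W=(J,T^n,\bar Y^{J-1},\bar Z_{J+1}^n),\qquad V=(W,M).$$

Given $V$, the laws of $\bar Y_J$ and $\bar Z_J$ are $\mathsf Y_{P_J}$ and $\mathsf Z_{P_J}$. Conditional independence gives $I(M;\bar Z^n)\le nI(V;\bar Z_J)$. Since $H(T^n|\bar Y^n)=o(n)$, identity (II-1) also gives

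$$\begin{aligned}I(M;\bar Z^n)&\le I(T^n;\bar Y^n)+I(M;\bar Z^n|T^n)+o(n)\\&\le n\big[I(W;\bar Y_J)+I(V;\bar Z_J|W)\big]+o(n).\end{aligned}$$

Consequently,

$$R_2\le I(V;\bar Z_J|W)+\min\{I(W;\bar Y_J),I(W;\bar Z_J)\}+o(1).\tag{III-7}$$

*Step 3: The single-letter scheme.* For each $\Lambda\in\mathcal L$, fix a kernel $k_\Lambda$ serving its cells, together with witnesses $Q_{\Lambda,c}$. Given $V$, draw $(U,X)$ from $Q_{T_J,C_J}$ if $C_J\in T_J$. Otherwise, draw $X$ from $P_J$ and set $U=*$, a new symbol. Then $V$ determines $X_2$.

In (II-7), use the kernel that applies $k_{T_J}$ with probability $1-\eta$ and outputs $*$ otherwise. The binning loss is at most

$$\eta-\log(1-\eta)+\Pr(C_J\notin T_J)\log(|\mathcal Y|/\eta).$$

We also have $\|\phi(P_{X|V})-\phi(P_J)\|\le(K+1)\eta$ everywhere. Hence the output laws, whether unconditional or conditioned on $W$ or $V$, are within $(K+1)\eta$ of their barred versions.

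By uniform continuity of entropy, (III-7) therefore holds for the true outputs $Y,Z$, and (III-4) gives $I(X;Y|V)\ge R_1$. Both statements hold up to errors that vanish as $n\to\infty$ and then $\eta\to0$. The binning loss vanishes in the same limit, so (II-4) holds with arbitrarily small error. If its first bound is negative, replace $U$ by a constant. Since $\mathfrak R^*$ is closed, the proof is complete. ■

## III.C) The Single-Letter Tests

***Theorem III.1)*** *Let $\mathbb P(y|x)>0$ for all $x,y$, and assume one of the following:*

*(a) $\lambda>1$, for any CRC or BC;*

*(b) $\lambda>0$, and the CRC is one-sided;*

*(c) $0<\lambda<1$, and the channel is a BC in which $\mathbb P(y|x)$ has distinct rows.*

*Then every pair in $\mathcal C$ with $R_1+\lambda R_2=S_\lambda$ lies in $\mathfrak R^*$. In particular,*

$$\max_{\mathcal C}(R_1+\lambda R_2)=S_\lambda\iff\max_{\mathfrak R^*}(R_1+\lambda R_2)=S_\lambda.$$

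*Proof of Theorem III.1)* In cases (a) and (b), (II-3) gives

$$S_\lambda=\max\big[I(X;Y|V)+\lambda I(V;Z)\big].$$

In case (b) this holds because $V=X_2$ is optimal. Let $r$ be the law of $Z$ at a maximizer.

Add a new value of $V$, with probability $\epsilon$ and input law $p\in\Delta$. Put $r_\epsilon=(1-\epsilon)r+\epsilon\mathsf Z_p$. The new objective is at least

$$(1-\epsilon)S_\lambda+\epsilon\big[I_Y(p)+\lambda D(\mathsf Z_p\|r_\epsilon)\big],$$

and it cannot exceed $S_\lambda$. Letting $\epsilon\to0$ shows that $r>0$ and that $\Gamma\ge0$ with $s=S_\lambda$.

For a code sequence achieving the given pair, $I(X^n;Y^n|M_2)\ge nR_1-o(n)$ and $\mathbb E\,D(P_{Z^n|M_2}\|r^{\otimes n})\ge I(M_2;Z^n)$. The sequence is thus $\lambda$-extremal, and Proposition III.1 applies.

In case (c), take $p$ and $V$ from the membership in $\mathcal K_1(p)$ in (II-6). The pair $\big(I_Y(p),[I(V;Z)-I(V;Y)]^+\big)$ belongs to $\mathcal C^{SI}$. Therefore

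$$S_\lambda=(1-\lambda)R_1+\lambda(R_1+R_2)\le S_\lambda-(1-\lambda)\big(I_Y(p)-R_1\big).$$

Thus $R_1\ge I_Y(p)$, and Lemma II.4 gives $R_2=0$. Every achievable pair of this form lies in $\mathfrak R^*$. ■

***Corollary III.1)*** *Let $\mathbb P(y|x)>0$ for all $x,y$. For a one-sided CRC, or a BC in which $\mathbb P(y|x)$ has distinct rows, the side information is useless if and only if $\mathfrak R^*=\mathcal C^{SI}$.*

*Proof of Corollary III.1)* Sufficiency follows from $\mathfrak R^*\subseteq\mathcal C\subseteq\mathcal C^{SI}$. Conversely, if $\mathcal C=\mathcal C^{SI}$, Theorem III.1 shows that $\mathfrak R^*$ attains $S_\lambda$ for all positive $\lambda\ne1$. Both regions are compact, convex and closed under decreasing a rate, so these weights determine them. ■

***Remarks III.1:***

1. A choice of $(U,V,W,X)$ in (II-4) attains $S_\lambda$ in cases (a) and (b) exactly when $(V,X)$ maximizes $I(X;Y|V)+\lambda I(V;Z)$, the binning loss is zero, and $I(W;Y)\ge I(W;Z)$. These are the two mechanisms of the introduction: one layer is decoded and the rest is pre-cancelled.
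2. For a BC, $\mathfrak R^*$ may be replaced by $\mathfrak R^M$. The test then compares two finite-dimensional optimization problems.

The method also applies to the UV-outer bound.

***Theorem III.2)*** *Consider a BC in which each of $\mathbb P(y|x)$ and $\mathbb P(z|x)$ is strictly positive and has linearly independent rows. Let $\lambda>0$, $\lambda\ne1$. Every pair in $\mathcal C$ that maximizes $R_1+\lambda R_2$ over $\mathfrak R^{UV}$ lies in $\mathfrak R^M$. Consequently,*

$$\mathcal C=\mathfrak R^{UV}\iff\mathfrak R^M=\mathfrak R^{UV}.$$

*Proof of Theorem III.2)* By symmetry, assume $\lambda>1$. The case $R_1=0$ is trivial, so let $R_1>0$. Take $p$ as in (II-6) and fix $\mu\in(1/\lambda,1)$.

The points $(R_1-t,R_2+\mu t)$, $0<t\le R_1$, lie in $\mathcal K_2(p)$ and have a larger weighted sum. Hence they lie outside $\mathcal K_1(p)$. Separating this segment from $\mathcal K_1(p)$ shows that $(R_1,R_2)$ maximizes $aR_1+bR_2$ over $\mathcal K_1(p)$, for some $b>0$ and $0\le a\le\mu b$.

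If $a=0$, then $R_2=I_Z(p)$, and Lemma II.4 contradicts $R_1>0$. So $\lambda'=b/a>1$ is finite, and

$$R_1+\lambda'R_2=\Phi(p)+\lambda'I_Z(p),\qquad\Phi(q):=\max_{P_X=q}\big[I(X;Y|V)-\lambda'I(X;Z|V)\big].$$

The function $\Phi$ is concave. It is also Lipschitz. Indeed, $I_Y-\lambda'I_Z$ is Lipschitz, and changing $X\sim q$ into $X'\sim q'$ by a maximal coupling moves $P_{X|V}$ by at most $\|q-q'\|$ on average. Thus some affine function $A\ge\Phi$ has $A(p)=\Phi(p)$.

By linear independence, every affine function of $q$ is a linear function of $\mathsf Z_q$. We can therefore write

$$A(q)+\lambda'I_Z(q)=s-\lambda'D(\mathsf Z_q\|r)$$

with $r>0$. For these $s,r$ we have $\Gamma=A-I_Y+\lambda'I_Z\ge0$, and

$$\begin{aligned}\mathcal D(M_2)&=\sum_iA(P_{X_i})-I(X^n;Y^n|M_2)+\lambda'I(X^n;Z^n|M_2)\\&\le n\big[\Phi(p)-R_1+\lambda'(I_Z(p)-R_2)\big]+o(n)=o(n).\end{aligned}$$

The code sequence is $\lambda'$-extremal, so its rate pair lies in $\mathfrak R^*\subseteq\mathfrak R^M$. The statement about regions follows as in Corollary III.1. ■

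***Remark III.2:*** The hypotheses hold for every strictly positive binary-input BC in which neither output is independent of the input. They also hold for almost every BC with $|\mathcal X|\le\min\{|\mathcal Y|,|\mathcal Z|\}$. On these channels, any gap between the two classical regions proves that the UV-outer bound is not the capacity region.

## III.D) A Channel with Zeros

***Theorem III.3)*** *There is a finite BC, with zeros in its transition matrices, for which*

$$\mathfrak R^M\subsetneq\mathcal C=\mathfrak R^{UV}=\mathcal C^{SI}.$$

*The conclusion of Theorem III.1 fails for this channel at every $\lambda>\log_210$.*

*Proof of Theorem III.3)*

*The channel.* Let $\mathcal A_1$ be the 125 affine maps $\mathbb F_5^2\to\mathbb F_5$, and $\mathcal A_2$ the 10 axis-parallel lines in $\mathbb F_5^2$. Let $\mathcal B_1=\mathbb F_5^2$ and $\mathcal B_2=\mathbb F_5$. Give each set an abelian group structure. Given $(b_1,b_2)\in\mathcal B_1\times\mathcal B_2$, call $a_1\in\mathcal A_1$ *consistent* if $a_1(b_1)=b_2$, and call $a_2\in\mathcal A_2$ consistent if $b_1\in a_2$.

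An input consists of two packets,

$$X'=(j,a_1,a_2,\sigma),\qquad X''=(j',b_1,b_2,e,\sigma',t).$$

Here $j,j'\in\{1,2\}$, $e,t\in\mathbb F_2$, $\sigma\in\mathcal A_{3-j}$ and $\sigma'\in\mathcal B_{3-j'}\times\mathbb F_2$. If $e=0$, we require that $j=j'$ and that $a_1,a_2$ be consistent. If $e=1$, there is no restriction. With independent uniform noise bits $N_1,N_2,N_3$, the outputs are

$$Y=(j,\ a_j,\ N_1,\ \sigma+N_1a_{3-j}),$$

$$Z=\big(j',\ b_{j'},\ N_2,\ \sigma'+N_2(b_{3-j'},e),\ t+eN_3\big).$$

*The outer bound.* Put $\beta=(j',b_1,b_2,e)$ and $\theta=\Pr(e=1)$. Apart from $N_1$, the output $Y$ has 2500 values. Only 250 are possible given a $\beta$ with $e=0$. Hence

$$I(X;Y|V)\le H(\beta|V)+\log250+\theta\log10.\tag{III-8}$$

Apart from $N_2$, the output $Z$ has 1000 values. Omit its last component. The two versions of the remainder, for $N_2=0$ and $N_2=1$, are functions of $X$ that together determine $\beta$. Thus $I(X;Z|V)\ge\frac12H(\beta|V)$, and

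$$I(V;Z)\le\log1000-\theta\log2-\tfrac12H(\beta|V).\tag{III-9}$$

With $\lambda_0=\log_210>2$, it follows that $\mathcal C^{SI}$ lies in the pentagon

$$R_1\le\log2500,\qquad R_2\le\log1000,\qquad R_1+\lambda_0R_2\le\log250+\lambda_0\log1000.$$

Its dominant corners are $(\log2500,\log500)$ and $(\log250,\log1000)$.

*Achievability without side information.* For the first corner, set $e=1$ and fix the hidden symbols $a_{3-j}$ and $b_{3-j'}$.

For the second, set $e=0$ and use length $2m$. The message $M_2$ selects the $m$ positions with $j=1$. Pair the $i$th such position with the $i$th position having $j=2$. For each pair:

- $M_2$ selects one $(b_1,b_2)$, used at both positions, and the two values of $(\sigma',t)$.
- $M_1$ selects the linear part of $a_1$, the direction of $a_2$, and the two values of $\sigma$. Consistency determines $(a_1,a_2)$, which is used at both positions.

Each receiver sees at one position the symbol hidden at the other, so it decodes without error. The message sets have sizes $250^{2m}$ and $\binom{2m}{m}500^{2m}$. Thus $\mathcal C=\mathcal C^{SI}$ is the pentagon, and $\mathfrak R^{UV}$ lies between these two regions.

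*Marton's region misses the second corner.* Suppose that $(U,V,W)$ attains it, and include $W$ in $V$. By (III-9), $e=0$, $V$ determines $\beta$, and $Z$ is uniform. Then (II-5), (II-7) and (III-8) force

$$I(X;Y|V)=\log250,\qquad I(X;Y|U,V)=I(U;V|W,Y)=0,\qquad I(W;Y)\ge I(W;Z).\tag{III-10}$$

In particular, given $V$, the output $Y$ is uniform on its consistent values. Also, $(U,V)$ determines $X'$.

Let $v,\tilde v$ have the same values of $W$ and $j$. We claim that *if some $a_j$ is consistent with both, then so is some $a_{3-j}$*. Every output $y=(j,a_j,\cdot,\cdot)$ has positive probability under both values, and $P(u|v,y)=P(u|\tilde v,y)$. Choose $u$ occurring with $v$ and $a_j$. The two possible outputs of the resulting packet $X'$ then also occur with $(u,\tilde v)$. They determine the packet, so $(u,\tilde v)$ yields the same $a_{3-j}$. This proves the claim.

Condition on $W=w$ and $j=1$. Two points $(b_1,b_2)$ with different $b_1$ lie on the graph of a common affine map. By the claim, any two possible values of $b_1$ share a coordinate. They therefore all lie on one line, and there are at most five.

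Let $\pi(a)=\Pr(a(b_1)=b_2)$. Then $I(V;a_1)=-\mathbb E\log\pi(a_1)$ and $\mathbb E[\pi(a_1)|b_1,b_2]\le P(b_1)+\frac15$. Jensen's inequality gives

$$H(b_1)-I(V;a_1)\le\mathbb E\log\Big(1+\frac1{5P(b_1)}\Big)\le\log2.$$

Now condition on $W=w$ and $j=2$. By the claim, $b_2$ is a function of $b_1$. The line $a_2$ reveals a uniformly chosen coordinate of $b_1$, so $I(V;a_2)\ge\frac12H(b_1)\ge\frac12H(b_2)$. Hence

$$H(b_2)-I(V;a_2)\le\tfrac12\log5.$$

Without conditioning, uniformity of $Z$ and the bound $I(V;Y)\le\log10$ give

$$I(W;Z)\ge\log2+\tfrac32\log5-H(j|W)-H(b_j|W,j),$$

$$I(W;Y)\le\log10-H(j|W)-I(V;a_j|W,j).$$

Since $j$ is uniform, subtraction yields

$$I(W;Z)-I(W;Y)\ge\tfrac12\log5-\tfrac12\log2-\tfrac14\log5=\tfrac14\log\tfrac54>0.$$

This contradicts (III-10). For $\lambda>\lambda_0$, the second corner is the unique maximizer of $R_1+\lambda R_2$ over the pentagon. Since $\mathfrak R^M$ is closed and contains $\mathfrak R^*$, neither region attains $S_\lambda$. ■

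***Remark III.3:*** Take $X_1=X'$ and $X_2=X''$, and let the channel replace an inadmissible $X'$ by a fixed packet admissible for that $X''$. This gives a one-sided CRC on which both codes remain valid. Its region $\mathfrak R^*$ lies in Marton's region above. Positivity is therefore also needed in the one-sided case of Corollary III.1.

# CONCLUSION

When the channel to the informed receiver is strictly positive, a code that meets the side-information bound at a weight $\lambda>1$ can be replaced by single-letter rate splitting and binning. This decides whether the side information is useless for positive one-sided CRCs and for positive BCs with distinct rows to that receiver. It also decides whether the UV-outer bound is the capacity region when both matrices of a BC are positive with independent rows. With zeros, coding across pairs of symbols provides another way to remove interference.

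We have not obtained a test for the sum rate alone. Weights $\lambda<1$ also remain open for CRCs that are not one-sided, apart from BCs with distinct rows.

# APPENDIX

➢ ***Proof of Lemma II.3***

Consider one pair, with law $P$ and marginals $\mu,\nu$. Given other marginals $\mu',\nu'$, modify each coordinate by a maximal coupling. The result is a coupling $P'$ of $\mu',\nu'$ with $\|P'-P\|\le\|\mu'-\mu\|+\|\nu'-\nu\|$. Bounding divergence by $\chi^2$-divergence and using Pinsker's inequality,

$$D(P'\|P)\le\|P'-P\|^2/\rho\le\kappa\big[D(\mu'\|\mu)+D(\nu'\|\nu)\big].$$

Now take the law of $A^n$ conditioned on $E$ and the law of $B^n$ conditioned on $F$. Couple their successive conditional laws in this way. By the chain rule, the resulting law has divergence at most $-\kappa\log[\Pr(E)\Pr(F)]$ from the law of $(A^n,B^n)$. It is supported on $E\times F$, so this divergence is at least $-\log\Pr(E\times F)$. ■

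➢ ***Proof of Lemma III.1***

*Reducing to lists drawn from the observations.* In every ordering,

$$\sum_iI(L^n;C_i|\bar Y^n,C_{B_i})=I(L^n;C^n|\bar Y^n)=o(n).$$

Lemma II.1 gives $\Omega=C_B$ with $H(\Omega)=o(n)$ and $\sum_iI(L_i;C_i|\bar Y^n,\Omega)=o(n)$. Redraw each $L_i$ from its conditional law given $(\bar Y^n,\Omega)$. By Pinsker's inequality, we still have $\sum_i\Pr(C_i\notin L_i)=o(n)$.

*A chain of slightly better receivers.* Fix a small $\delta>0$. Put $m=\lceil1/\delta\rceil$ and $N=|\mathcal N|$. Let $u$ be uniform on $\mathcal Y$ and $q_i=P_{\bar Y_i|M}$. Choose $\theta\in(0,\delta/m]$, independently of $n$, so small that all entries of

$$q_i^{(j)}=u+(1-\theta)^{-j}(q_i-u),\qquad0\le j\le m,$$

are at least $\omega/2$.

Given $M$, draw a sequence $O^{(m)}$ from $\prod_iq_i^{(m)}$. Obtain $O^{(j)}$ from $O^{(j+1)}$ by replacing each symbol, independently with probability $\theta$, by a uniform one. Then $O^{(j)}$ has conditional law $\prod_iq_i^{(j)}$, and we may identify $O^{(0)}$ with $\bar Y^n$. Given $M$, Lemma II.3 applies to each adjacent pair of sequences, with $\kappa=8|\mathcal Y|/(\omega\theta)$.

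Let $\pi_i^{(j)}$ be the law of $C_i$ given $(O^{(j)},\Omega)$. Define

$$\tau_j=\delta^{1+\kappa(m-j)},\qquad T_i^{(j)}=\{c:\pi_i^{(j)}(c)>\tau_j\}.$$

Then

$$\Pr\big(C_i\notin T_i^{(j)}\big)\le N\delta.\tag{A-1}$$

The list $L_i$ is a randomized function of $(O^{(j)},\Omega)$. If $T_i^{(j)}\not\subseteq L_i$, then $C_i\notin L_i$ has conditional probability greater than $\tau_j$. Since $\mathcal L$ is closed under taking subsets,

$$\sum_i\Pr\big(T_i^{(j)}\notin\mathcal L\big)\le\tau_0^{-1}\sum_i\Pr(C_i\notin L_i)=o(n).\tag{A-2}$$

*Independent receivers obtain the same lists.* Fix $i$, $c$ and $j<m$. Put $E=\{c\in T_i^{(j+1)}\}$ and $F=\{c\notin T_i^{(j)}\}$. Since $\pi_i^{(j)}=\mathbb E[\pi_i^{(j+1)}|O^{(j)},\Omega]$, Markov's inequality gives

$$\Pr(E\cap F)\le\tau_j/\tau_{j+1}=\delta^\kappa.$$

Compute lists $\tilde T_i^{(j)}$ from a copy of $O^{(j)}$ that is independent of the whole chain given $M$. Conditioning on $M$ fixes $\Omega$. Lemma II.3 and Jensen's inequality therefore yield

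$$\Pr\big(c\in T_i^{(j+1)}\setminus\tilde T_i^{(j)}\big)=\mathbb E\big[\Pr(E|M)\Pr(F|M)\big]\le\Pr(E\cap F)^{1/\kappa}\le\delta.$$

Consequently,

$$\mathbb E\big|T_i^{(j+1)}\,\triangle\,\tilde T_i^{(j)}\big|\le2N\delta+\mathbb E|T_i^{(j)}|-\mathbb E|T_i^{(j+1)}|.$$

The last difference telescopes over $j$ to at most $N$. Hence some $j<m$ satisfies

$$\frac1n\sum_i\Pr\big(\tilde T_i^{(j)}\ne T_i^{(j+1)}\big)\le3N\delta.\tag{A-3}$$

Set $T_i=\tilde T_i^{(j)}$ if this list belongs to $\mathcal L$, and $T_i=\emptyset$ otherwise. Then $T^n\to M\to\bar Y^n$. By (A-1) and (A-2), $\sum_i\Pr(C_i\notin T_i)\le N\delta n+o(n)$. Moreover,

$$H(T^n|\bar Y^n)\le H(\Omega)+H\big(O^{(j+1)}|O^{(0)}\big)+\sum_iH\big(\tilde T_i^{(j)}|T_i^{(j+1)}\big).$$

Each coordinate of $O^{(j+1)}$ differs from that of $O^{(0)}$ with probability at most $\delta$. By this fact, (A-3) and Fano's inequality, the right side is at most $n\epsilon(\delta)+o(n)$, where $\epsilon(\delta)\to0$ as $\delta\to0$. Letting $\delta\to0$ sufficiently slowly with $n$ completes the proof. ■
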